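# A Local Minimax Variational Principle for Nonsmooth Functionals, without Peak Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be a functional on a Banach space that is uniformly continuous on bounded sets, and let $c$ be a minimax value of $J$ defined by families of dimension $k$. We prove that, after an arbitrarily small perturbation of $J$, the maximum over the $2^k$ vertices of some arbitrarily small parallelepiped has a local minimum under translations, at a level as close to $c$ as desired. The perturbation is small in the Lipschitz norm in general, in $C^1$ on reflexive spaces, and in any prescribed $C^m$ on Hilbert spaces. No peak selection, differentiability or compactness is assumed. In Hilbert spaces the method also yields almost critical clusters of $k+1$ proximal subgradients, and an approximate Morse index bound $k$ for a finite average of nearby translates of $J$. These last two numbers are optimal.

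**Keywords.** Minimax Characterization, Smooth Variational Principle, Nonsmooth Critical Points, Morse Index

**AMS(MOS) subject classifications.** 58E05, 58E30, 49J35, 49J52

**Abbreviated title.** Local Minimax Variational Principle

## 1 Introduction

Let $B$ be a real Banach space. Throughout, $J:B\to\mathbb R$ is uniformly continuous on bounded sets. If $J$ is locally Lipschitz, $\partial J$ denotes Clarke's generalized gradient [5], and $u$ is called critical when $0\in\partial J(u)$. Since the work of Ambrosetti–Rabinowitz [1], saddle points have been sought at levels
$$c=\inf_{\gamma\in\Gamma}\ \max\, J\circ\gamma, \tag{1.1}$$
where $\Gamma$ is a class of paths or higher dimensional surfaces. Chang [4] extended this theory to locally Lipschitz functionals, and Degiovanni–Marzocchi [6] and Katriel [12] extended it to continuous ones.

Formula (1.1) is global, whereas a descent method sees only a neighborhood of its current iterate. For this reason Li–Zhou [16] introduced a local minimax characterization, which Yao–Zhou [23] carried over to nonsmooth functionals. One maximizes $J$ locally on a subspace $[L,v]$ and then minimizes locally in $v$. If the maximizer, called a peak selection, is continuous in $v$ and stays away from $L$, the result is a critical point. Later convergence results such as [17, 22] also rest on peak selections. These theorems give a sufficient condition for criticality, and leave open whether the levels (1.1) always have a local description. With peaks on linear subspaces they do not, even in the plane (Example 4.1).

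For minimization, the corresponding question is answered by the variational principles of Ekeland [8], Borwein–Preiss [3] and Deville–Godefroy–Zizler [7]. A small perturbation produces a true minimum, from which first and second order conditions can be read. For (1.1), Ekeland's principle in the space of paths gives first order conditions [10]. Morse index bounds were obtained by Lazer–Solimini [14] for $C^2$ functionals under compactness assumptions. Fang–Ghoussoub [9] removed the compactness when the first two derivatives are Hölder continuous; see also [2]. General Lipschitz functionals cannot be reached from these results by uniform approximation. Indeed, on the ball of $\ell_2$ some of them are not uniform limits of functions with uniformly continuous second derivative [19].

We prove a variational principle for minimax values. For $s=(s_1,\dots,s_k)\in B^k$ put
$$J_s(x)=\max_{\sigma\in\{0,1\}^k}J(x+\sigma\cdot s),\qquad \sigma\cdot s=\sum_i\sigma_is_i .$$
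Theorem 2.1 states that every minimax value of dimension $k$ is a limit of local minimum values of functionals $(J+p)_s$, where $s\to0$ and $p\to0$ in a prescribed space of perturbations. Thus the inner maximum in (1.1) is replaced by a maximum of $2^k$ numbers, and the outer infimum by a local minimum in $B$. Conversely, for locally Lipschitz $J$, limits of such local minimizers are critical (Theorem 2.2).

The proof rests on a doubling lemma (Lemma 2.3): replacing a configuration of points by two nearby copies lowers the dimension of a minimax obstruction by one. After $k$ doublings a minimization problem remains.

The closest earlier idea known to us is the level set method of Lewis–Pang [15], which approaches a mountain pass through nearest points of two components of a sublevel set. Pang [20] treats higher index, and the dimer method [11] also works with pairs of points. Lemma 2.2 is a simple form of Michael's finite dimensional selection argument [18], and Lemma 3.1 uses the regularization of Lasry–Lions [13].

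The results concern existence: we give no procedure or complexity bound for finding $s$ and $p$. At least $k+1$ vertices are needed in general, so $2^k$ is optimal for mountain passes. We do not know whether it is optimal for $k\ge2$.

Section 2 proves the principle in Banach spaces. Section 3 derives first and second order conditions in Hilbert spaces, and Section 4 contains examples. A typical functional covered by Section 2 is the energy of the Dirichlet problem for $-\Delta_pu=f(u)$ on a bounded domain, where $f$ is measurable with at most critical power growth.

### 1.1 Definitions and Preliminaries

Write $U_r$ for the open ball of radius $r$ about $0$ in $B$. Let $D^i$ be the closed $i$-disc and $S^{i-1}$ its boundary, with $S^{-1}=\emptyset$.

**Definition 1.1.** Let $\Gamma$ be a nonempty family of continuous maps $\gamma:K\to B$, where $K$ is a compact polyhedron of dimension at most $k$ that may depend on $\gamma$. Suppose that the number $c$ in (1.1) is finite. Suppose also that for some $c_0<c$, every continuous map on $K$ that agrees with some $\gamma\in\Gamma$ on $\{J\circ\gamma\le c_0\}$ belongs to $\Gamma$. Then $c$ is a *minimax value of dimension $k$*.

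This includes a finite infimum ($k=0$) and the mountain pass value ($k=1$). It also includes the values in the saddle point and linking theorems, whenever they exceed the maximum of $J$ on the fixed boundary.

A finite family of points is an *$(\varepsilon,\delta)$-cluster* if its diameter is less than $\delta$ and $|J-c|<\varepsilon$ at each of its points.

**Definition 1.2.** A Banach space $Y$ of bounded Lipschitz functions on $B$ is *admissible* if

1. $\sup|p|\le\|p\|_Y$ and $\operatorname{Lip}p\le\|p\|_Y$;
2. $Y$ contains the constants and is closed under products, with $\|pq\|_Y\le C\|p\|_Y\|q\|_Y$;
3. translations are isometries of $Y$, and $p(t\,\cdot)\in Y$ for $t\in\mathbb R$, with norm at most $\|p\|_Y$ if $|t|\le1$;
4. $Y$ contains a function $b:B\to[0,1]$ equal to $1$ on $\overline U_1$ and to $0$ outside some ball $U_\kappa$.

With their usual norms, the following spaces are admissible: the bounded Lipschitz functions on any $B$; those of class $C^1$ on a reflexive $B$, which has an equivalent Fréchet differentiable norm; and, for $m\ge1$, the $C^m$ functions with bounded derivatives of orders $0,\dots,m$ on a Hilbert space.

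A minimum is *strong* if every minimizing sequence converges to it. A *strong local minimum* is a strong minimum on some closed ball centered at the point.

**Lemma 1.1** ([7]). *Let $Y$ be admissible, and let $\Psi$ be continuous and bounded below on a nonempty closed set $E\subset B$. There are $q\in Y$ of arbitrarily small norm such that $\Psi+q$ has a strong minimum on $E$.*

## 2 Local Minimax Characterization in Banach Spaces

### 2.1 Regular Families and Doubling

Fix an admissible space $Y$ and a functional $G:B\to\mathbb R$ that is uniformly continuous on bounded sets. In Theorem 2.1 we take $G=J$. In Section 3, $G$ will be a regularization of $J$.

A *mean* is a function $M:\mathbb R^N\to\mathbb R$ that is nondecreasing in each variable and satisfies $M(z_1+t,\dots,z_N+t)=M(z)+t$. It is therefore $1$-Lipschitz for the maximum norm. For a configuration $a\in B^N$ and $h\in B$, write $a+h=(a_1+h,\dots,a_N+h)$. For $p\in Y$ set
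$$\Phi_p(a)=M\big((G+p)(a_1),\dots,(G+p)(a_N)\big),\qquad T(a,p,t)=\{h\in B:\Phi_p(a+h)<t\}.$$

**Definition 2.1.** Let $\mathcal A\subset B^N$ be bounded. The triple $(\mathcal A,M,\varepsilon)$ is *$j$-regular* if for every $R>0$ there is $r\in(0,R]$ with the following property. Whenever $a\in\mathcal A$, $\|p\|_Y<\varepsilon$, $t>\Phi_p(a)-r$ and $0\le i\le j$, every continuous map $S^{i-1}\to T(a,p,t)\cap U_r$ extends to a continuous map $D^i\to T(a,p,t)\cap U_R$.

For $i=0$ the requirement is that $T(a,p,t)\cap U_R\neq\emptyset$. If a number $r$ works, so does every smaller one.

**Lemma 2.1.** *Given $N,R,\varepsilon$, there are $\rho,\lambda>0$ with the following property. For each $a\in B^N$ there are $R'>0$ with $R'+2\rho<R$, and $\beta\in Y$ with $0\le\beta\le1$ and $\lambda\|\beta\|_Y\le\varepsilon$, such that for all $l$*
$$\beta(a_l+w)=1\ \text{ if }\|w\|\le\rho,\qquad \beta(a_l+w)=0\ \text{ if }\big|\|w\|-R'\big|\le2\rho .$$

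*Proof.* Choose $\rho$ with $2N^2(\kappa+2)\rho<R/2$. By comparing lengths of intervals, some $R'\in(0,R/2)$ is at distance more than $(\kappa+2)\rho$ from all the numbers $\|a_l-a_m\|$. Put
$$\beta(u)=1-\prod_{m=1}^N\Big(1-b\big((u-a_m)/\rho\big)\Big).$$
The first identity is clear. If $|\|w\|-R'|\le2\rho$, then $\|a_l+w-a_m\|>\kappa\rho$ for all $m$, which gives the second. Finally $\|\beta\|_Y$ is bounded independently of $a$, so $\lambda$ can be chosen. ∎

**Lemma 2.2.** *Let $(\mathcal A,M,\varepsilon)$ be $j$-regular and $\rho>0$. There is $\eta>0$ with the following property. Let $\|p\|_Y<\varepsilon$, let $K$ be a compact polyhedron of dimension at most $j$, let $f:K\to B^N$ be continuous, and let $O\subset K$ be open with $f(O)\subset\mathcal A$. Assume that*
$$\Phi_p\circ f<t+\eta\ \text{ on }K,\qquad \Phi_p\circ f<t\ \text{ on }K\setminus O.$$
*Then there is a continuous $h:K\to U_\rho$, vanishing on $K\setminus O$, such that $\Phi_p(f(y)+h(y))<t$ for all $y\in K$.*

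*Proof.* Put $R_j=\rho$. For $i=j,\dots,0$, let $R_{i-1}$ be the number $r$ associated with $R_i$ in Definition 2.1. Set $\eta=R_{-1}/2$.

Choose $e\in(0,\eta)$ so that the compact set $Z=\{\Phi_p\circ f\ge t-e\}$ lies in $O$, and put $e'=e/(2j+2)$. Triangulate $K$ so finely that every simplex meeting $Z$ lies in $O$, and
$$|\Phi_p(f(y)+w)-\Phi_p(f(y')+w)|<e'$$
for $w\in U_\rho$ and $y,y'$ in a common simplex. Put $h=0$ on all simplices disjoint from $Z$. We extend $h$ by induction so that on the $i$-skeleton
$$\|h\|<R_i,\qquad \Phi_p(f+h)<t-e+(2i+2)e'. \tag{2.1}$$

Let $\Delta$ be an $i$-simplex meeting $Z$, and take $a\in f(\Delta)$. Then $h$ maps $\partial\Delta$ into $T(a,p,t_i)\cap U_{R_{i-1}}$, where $t_i=t-e+(2i+1)e'$. Also
$$t_i>t-\eta>\Phi_p(a)-2\eta\ge\Phi_p(a)-R_{i-1}.$$
By regularity, $h$ extends to a map $\Delta\to T(a,p,t_i)\cap U_{R_i}$, and this extension satisfies (2.1). For $i=j$ we obtain the assertion. ∎

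We now define doubling. Let $m_0(z,z')=\max(z,z')$, and for $\mu>0$ let
$$m_\mu(z,z')=\mu\log\frac{\exp(z/\mu)+\exp(z'/\mu)}2 .$$
These are means with $m_0-\mu\le m_\mu\le m_0$ and $m_\mu(z,z)=z$. Only $\mu=0$ is needed for Theorem 2.1. For $\delta>0$ put
$$\mathcal A^\delta=\{(a+h,a+h'):a\in\mathcal A,\ h,h'\in U_\delta\}\subset B^{2N},\qquad M^\mu(z,z')=m_\mu(M(z),M(z')).$$

**Lemma 2.3** (Doubling). *Let $j\ge1$ and $\delta>0$. If $(\mathcal A,M,\varepsilon)$ is not $j$-regular, there is $\mu_0>0$ such that $(\mathcal A^\delta,M^\mu,2\varepsilon)$ fails to be $(j-1)$-regular for every $\mu\in[0,\mu_0]$.*

*Proof.* Suppose that every interval $[0,\mu_0]$ contains a $\mu$ for which the doubled triple is $(j-1)$-regular. We show that $(\mathcal A,M,\varepsilon)$ is $j$-regular.

Let $0<R\le\delta$, and take $\rho,\lambda$ from Lemma 2.1. Choose $r\le\rho$ so that
$$|\Phi_p(a+w)-\Phi_p(a+w')|\le\lambda \tag{2.2}$$
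whenever $a\in\mathcal A$, $\|p\|_Y<\varepsilon$, $w,w'\in U_R$ and $\|w-w'\|\le2r$. After decreasing $r$, the case $i=0$ of Definition 2.1 follows from the regularity of any one doubled triple, applied at $(a,a)$.

Now let $1\le i\le j$, and let $\alpha:S^{i-1}\to T(a,p,t)\cap U_r$ be continuous. Take $R',\beta$ for this $a$ from Lemma 2.1. Choose $e>0$ with $\Phi_p(a+\alpha)<t-2e$, and then $\mu<e$ for which the doubled triple is regular. Denote its functionals by $\Phi'$. Fix $y_0\in S^{i-1}$ and put
$$f(y)=\big(a+\alpha(y),\,a+\alpha(y_0)\big),\qquad t'=t-2e-\lambda .$$
Since $\beta=1$ at every point of $f(y)$, we have $\Phi'_{p-\lambda\beta}\circ f<t'$.

*Step 1: translating both copies downward.* Choose $\rho'\in(0,\rho]$ so that translating a configuration of $\mathcal A^\delta$ by a vector in $U_{\rho'}$ changes $\Phi'_p$ by less than $e$. Let $\eta$ be given by Lemma 2.2 for the doubled triple and $\rho'$. Take $\lambda=\theta_0>\dots>\theta_n=0$ with steps less than $\eta$. Starting from $h_0=0$, we construct continuous maps $h_l:S^{i-1}\to B$ with
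$$\|h_l\|<R'+\rho,\qquad \|h_{l+1}-h_l\|<\rho',\qquad \Phi'_{p-\theta_l\beta}(f+h_l)<t'. \tag{2.3}$$

Given $h_l$, the map $f+h_l$ takes values in $\mathcal A^\delta$, and $\Phi'_{p-\theta_{l+1}\beta}(f+h_l)<t'+\eta$. Outside $O=\{\|h_l\|<R'\}$, the function $\beta$ vanishes at every point of $f+h_l$, so there this value is less than $t'$. Also $\|p-\theta_{l+1}\beta\|_Y<2\varepsilon$. Lemma 2.2 supplies a correction of norm less than $\rho'$ that vanishes outside $O$. Adding it to $h_l$ gives $h_{l+1}$.

*Step 2: contracting $\alpha$.* Let $h(y,\tau)$ be the piecewise linear homotopy through $h_0,\dots,h_n$. By (2.3), $\Phi'_p(f+h_l)<t'+\lambda=t-2e$. Hence $\Phi'_p(f+h)<t-e$ throughout the homotopy. Since $\mu<e$, both
$$\alpha(y)+h(y,\tau)\qquad\text{and}\qquad\alpha(y_0)+h(y,\tau)$$
stay in $T(a,p,t)\cap U_R$.

At the final time, $\Phi_p(a+\cdot)$ is less than $t'+\mu<t-\lambda$ at both points, and the points are at most $2r$ apart. By (2.2), the segment joining them lies in $T(a,p,t)\cap U_R$. Follow the first homotopy, then these segments, and then the second homotopy backward. This deforms $\alpha$ to the constant $\alpha(y_0)$ within $T(a,p,t)\cap U_R$, so $\alpha$ extends over $D^i$. ∎

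In dimension zero, failure of regularity produces a local minimum.

**Lemma 2.4.** *If $(\mathcal A,M,\varepsilon)$ is not $0$-regular and $\delta>0$, there are $a\in\mathcal A$ and $p\in Y$ with $\|p\|_Y<3\varepsilon$ such that $h\mapsto\Phi_p(a+h)$ has a strong local minimum in $U_\delta$.*

*Proof.* Definition 2.1 fails for some $R$, which we may take at most $\delta$. Take $\lambda$ from Lemma 2.1. There are $a\in\mathcal A$ and $p_0$ with $\|p_0\|_Y<\varepsilon$ such that
$$\Phi_{p_0}(a+h)>\Phi_{p_0}(a)-\lambda/2\qquad(h\in U_R).$$
With $R',\beta$ as in Lemma 2.1, let $\Psi(h)=\Phi_{p_0-\lambda\beta}(a+h)$. Then $\Psi>\Psi(0)+\lambda/2$ on the sphere $\|h\|=R'$. By Lemma 1.1 there are arbitrarily small $q\in Y$ for which $\Psi+q$ has a strong minimum on $\overline U_{R'}$ at an interior point $h^*$.

It remains to realize $q$ by a perturbation of $G$. Let $V$ be the set of distinct entries of $a$. Before choosing $q$, fix $d>0$ such that distinct points of $V$ are more than $(\kappa+1)d$ apart. Put
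$$p_1(u)=\sum_{v\in V}q(u-v)\,b\big((u-v-h^*)/d\big).$$
Then $\|p_1\|_Y\le CN\|b(\cdot/d)\|_Y\|q\|_Y<\varepsilon$ for small $q$. Moreover $p_1(v+h)=q(h)$ for $v\in V$ and $\|h-h^*\|\le d$. Thus $p=p_0-\lambda\beta+p_1$ satisfies $\Phi_p(a+h)=\Psi(h)+q(h)$ near $h^*$. ∎

### 2.2 The Characterization

From now on $c$ is a minimax value of $J$ of dimension $k$.

**Lemma 2.5.** *Given $\varepsilon>0$, there are an open ball $U^*$, a set $\mathcal A_0\subset\{|J-c|<\varepsilon\}$ with $\mathcal A_0+U_1\subset U^*$, and $\nu>0$ such that $(\mathcal A_0,\mathrm{id},\varepsilon)$ is not $k$-regular for any $G$ with $|G-J|\le\nu$ on $U^*$.*

*Proof.* Choose $\lambda>0$ with $\lambda\|b\|_Y<\varepsilon$ and $2\lambda<\min(\varepsilon,c-c_0)$. Take $\gamma_0\in\Gamma$ with $J\circ\gamma_0<c+\lambda/2$, and $\rho\ge1$ such that $U_\rho$ contains its image. Put
$$\beta=b(\cdot/\rho),\quad \mathcal A_0=U_{\kappa\rho}\cap\{|J-c|<2\lambda\},\quad U^*=U_{\kappa\rho+1},\quad \nu=\lambda/4,\quad t=c-\nu .$$
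Then $(G-\lambda\beta)\circ\gamma_0<t$.

Suppose that the triple is $k$-regular. Let $\eta$ be given by Lemma 2.2 for radius $1$, and take $\lambda=\theta_0>\dots>\theta_n=0$ with steps less than $\eta$. Assume that $\gamma_l\in\Gamma$ has image in $U^*$ and $(G-\theta_l\beta)\circ\gamma_l<t$. If a point $u$ of its image satisfies $(G-\theta_{l+1}\beta)(u)\ge t$, then $\beta(u)>0$ and $t\le G(u)<t+\lambda$, so $u\in\mathcal A_0$.

Lemma 2.2, with $O=\gamma_l^{-1}(\mathcal A_0)$, now gives a map $\gamma_{l+1}$ into $U^*$ with $(G-\theta_{l+1}\beta)\circ\gamma_{l+1}<t$. It agrees with $\gamma_l$ where $J\circ\gamma_l\le c_0$, so it belongs to $\Gamma$. Finally $\max J\circ\gamma_n<t+\nu=c$, a contradiction. ∎

**Lemma 2.6.** *Let $\varepsilon,\mathcal A_0,G$ be as in Lemma 2.5. Choose $\delta_1,\mu_1,\dots,\delta_k,\mu_k,\delta_{k+1}$ in this order, where each $\delta_i>0$ is arbitrary and each $\mu_i\ge0$ is below a positive bound depending on the earlier choices. Then there are $p\in Y$, $x\in B$ and $s\in B^k$ such that*

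1. *$\|p\|_Y<3\cdot2^k\varepsilon$ and $\|s_i\|<2\delta_i$;*
2. *all the points $x+\sigma\cdot s$ lie within $\delta_1+\dots+\delta_{k+1}$ of one point of $\mathcal A_0$;*
3. *$F_k$ has a strong local minimum at $x$, where*
$$F_0=G+p,\qquad F_i(y)=m_{\mu_i}\big(F_{i-1}(y),F_{i-1}(y+s_i)\big).$$

*Proof.* Starting from Lemma 2.5, apply Lemma 2.3 $k$ times and then Lemma 2.4. The $i$th doubling replaces a configuration $a$ by $(a+h,a+h')$. Set $s_i=h'-h$. The final configuration, translated to its local minimum, has the form $(x+\sigma\cdot s)_\sigma$, and its functional under translation by $w$ is $F_k(x+w)$. ∎

**Theorem 2.1.** *Let $B$ be a Banach space and $Y$ an admissible space. Let $J$ be uniformly continuous on bounded sets, with a minimax value $c$ of dimension $k$. For every $\varepsilon>0$ there is a ball $U^*$ such that, for every $\delta>0$, there are $p\in Y$, $x\in B$ and $s\in B^k$ for which*

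1. *$\|p\|_Y<\varepsilon$;*
2. *the points $x+\sigma\cdot s$, $\sigma\in\{0,1\}^k$, form an $(\varepsilon,\delta)$-cluster in $U^*$;*
3. *$(J+p)_s$ has a strong local minimum at $x$.*

*Proof.* Apply Lemma 2.6 with $\varepsilon/(3\cdot2^k)$ in place of $\varepsilon$, with $G=J$, and with all $\mu_i=0$. Then $F_k=(J+p)_s$. Since $J$ is uniformly continuous on $U^*$, assertion 2 holds when the $\delta_i$ are small. ∎

The converse is elementary.

**Theorem 2.2.** *Let $J$ be locally Lipschitz. If $(J+p)_s$ has a local minimum at $x$, then some convex combination of elements $\zeta_\sigma\in\partial J(x+\sigma\cdot s)$ has norm at most $\|p\|_Y$. If $x\to u$, $s\to0$ and $\|p\|_Y\to0$ along a sequence of such triples, then $0\in\partial J(u)$.*

*Proof.* The first assertion follows from Clarke's rules for finite maxima and sums [5]. It gives $\max_\sigma J^0(x+\sigma\cdot s;v)\ge-\|p\|_Y\|v\|$ for every $v$, where $J^0$ is the generalized directional derivative. By upper semicontinuity, $J^0(u;v)\ge0$ for every $v$. ∎

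**Remark 2.1.** (a) For a generic functional, one perturbation serves at all scales. If $\|p\|_Y<(c-c_0)/2$, then $\Gamma$ defines a minimax value $c(p)$ of $J+p$. Consider those $p$ for which there are $s$ with $\sum\|s_i\|<1/n$ and a ball $W$ of radius less than $1/n$ such that
$$\inf_W(J+p)_s<\inf_{\partial W}(J+p)_s,\qquad \big|\inf_W(J+p)_s-c(p)\big|<1/n .$$
They form an open set, which is dense in this ball of $Y$ by Theorem 2.1. Hence a dense $G_\delta$ set of such $p$ has this property for every $n$.

(b) Theorem 2.1 also holds for symmetric classes. Let $J$ be even with $J(0)\le c_0$. Let $\Gamma$ consist of odd maps on a symmetric polytope in $\mathbb R^k$, and require Definition 1.1 only for odd modifications. The class $\Gamma$ enters only in Lemma 2.5. There, take $G=J$ and replace $b$ by $b(u)b(-u)$. In Lemma 2.2 use a symmetric triangulation. Since $0\notin O$, the simplices to be treated come in distinct pairs $\pm\Delta$. Extend $h$ over one of each pair and put $h(-y)=-h(y)$.

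(c) The perturbation cannot be omitted. The function $\exp(y)-x^2$ has mountain pass value $0$ between $(\pm2,0)$, but decreasing $y$ lowers its value at every point.

## 3 First and Second Order Conditions in Hilbert Spaces

Let $B=H$ be a Hilbert space. Let $Y$ be the $C^2$ functions with bounded derivatives of orders $0,1,2$, normed by the sum of the three suprema. Recall that $\zeta$ is a *proximal subgradient* of $J$ at $u$ if $J(u+h)\ge J(u)+\langle\zeta,h\rangle-C\|h\|^2$ for some $C$ and all small $h$.

Given the ball $U^*$ of Lemma 2.5, let $\tilde J$ be the composition of $J$ with the nearest point projection onto $\overline{U^*}$. It is bounded, uniformly continuous, and equal to $J$ on $U^*$. For $\Lambda>0$ define
$$g(x)=\inf_v\big[\tilde J(x+v)+\Lambda\|v\|^2\big],\qquad 
\hat g(x)=\inf\sum_l\theta_l\big[g(x+w_l)+\Lambda\|w_l\|^2\big],$$
where the second infimum is over finite convex combinations with $\sum\theta_lw_l=0$. Both functions are uniformly continuous.

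**Lemma 3.1.** *Given $\nu,\delta>0$, the following hold for large $\Lambda$.*

1. *$\tilde J-\nu\le\hat g\le g\le\tilde J$, and $\hat g$ has a bounded Lipschitz gradient.*
2. *Any $v$ that attains the infimum defining $g(x)$ up to an error $1$ lies in $U_{\delta/4}$.*
3. *For each $x$ and $e>0$ there are finitely many $z_l\in U_\delta$ and convex weights $\theta_l$ such that, for all $h$,*
$$\hat g(x+h)-\hat g(x)\le\sum_l\theta_l\big[\tilde J(x+z_l+h)-\tilde J(x+z_l)\big]+e .$$

*Proof.* Let $\omega=\sup\tilde J-\inf\tilde J$. Assertion 2 follows from $\Lambda\|v\|^2\le\omega+1$. For some $C_\nu$ we have $\tilde J(x+z)\ge\tilde J(x)-\nu-C_\nu\|z\|^2$ for all $x,z$. This gives the inequalities in 1 when $\Lambda\ge2C_\nu$.

The function $\hat g+\Lambda\|\cdot\|^2$ is the convex envelope of $g+\Lambda\|\cdot\|^2$. The function $\hat g-\Lambda\|\cdot\|^2$ is an infimum of concave functions, so it is concave. Hence $\hat g$ has a Lipschitz gradient [13]. Taking $w=\nabla\hat g(x)/2\Lambda$ in
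$$\hat g(x+w)\ge\hat g(x)+\langle\nabla\hat g(x),w\rangle-\Lambda\|w\|^2$$
gives $\|\nabla\hat g\|^2\le4\Lambda\omega$.

For 3, the quantity
$$E(w)=g(x+w)+\Lambda\|w\|^2-\hat g(x)-\langle\nabla\hat g(x),w\rangle$$
is nonnegative and at least $\Lambda\|w\|^2-2\sqrt{\Lambda\omega}\,\|w\|-\omega$. So for large $\Lambda$ we have $E(w)\ge1$ when $\|w\|\ge\delta/2$. Choose $(\theta_l,w_l)$ attaining $\hat g(x)$ up to $e'<1$, and $v_l$ attaining $g(x+w_l)$ up to $e'$. Using the same competitors at $x+h$ gives the required inequality with $z_l=w_l+v_l$ and error $2e'$. Since $\sum\theta_lE(w_l)\le e'$, the indices with $\|w_l\|\ge\delta/2$ have total weight at most $e'$. Replacing their $z_l$ by $0$ costs at most $2\omega e'$. Now take $e'$ small. ∎

The first theorem bounds the amount of convexification needed in Chang's criticality condition.

**Theorem 3.1.** *Let $J:H\to\mathbb R$ be uniformly continuous on bounded sets, with a minimax value $c$ of dimension $k$. For all $\varepsilon,\delta>0$ there are an $(\varepsilon,\delta)$-cluster $u_0,\dots,u_k$, proximal subgradients $\zeta_l$ of $J$ at $u_l$, and convex weights $\theta_l$ such that $\|\sum\theta_l\zeta_l\|<\varepsilon$.*

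*Proof.* Apply Lemma 2.5 with $\varepsilon/4$. Decrease $\delta<1$ so that $|J-c|<\varepsilon$ on $\mathcal A_0+U_\delta$, and take $\Lambda$ from Lemma 3.1. Suppose the theorem fails. We show that $(\mathcal A_0,\mathrm{id},\varepsilon/4)$ is $k$-regular for $G=g$, contradicting Lemma 2.5.

Given $R$, put $\tau_0=\min(1,R/2,\varepsilon/4\Lambda)$. Choose $r\le\min(R/2,\delta/4,\varepsilon\tau_0/4)$ so that every $F=g+p$ with $\|p\|_Y<\varepsilon/4$ oscillates by at most $\varepsilon\tau_0/4$ on balls of radius $r$. Let $x\in\mathcal A_0$, $t>F(x)-r$ and $i\le k$, and let $\alpha:S^{i-1}\to T(x,p,t)\cap U_r$ be continuous. Extend it to a continuous map $\alpha:D^i\to U_r$. Then $F(x+\alpha)<t+\varepsilon\tau_0/2$ on $D^i$.

Fix $e\in(0,1)$ and a fine triangulation of $D^i$. For each vertex $z$ put $x_z=x+\alpha(z)$. By Lemma 1.1, for some $q$ with $\|q\|_Y<e/2$, the function $\tilde J+\Lambda\|\cdot-x_z\|^2+q$ has a minimizer $u_z$. Then $\|u_z-x\|<\delta/2$, and $\zeta_z=2\Lambda(x_z-u_z)-\nabla q(u_z)$ is a proximal subgradient of $J$ at $u_z$. Using $u_z$ as a competitor gives
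$$g(x_z+h)\le g(x_z)+e+\langle\zeta_z,h\rangle+e\|h\|+\Lambda\|h\|^2. \tag{3.1}$$

A simplex $\Delta$ has at most $k+1$ vertices. Since the theorem is assumed to fail, there is a unit vector $v_\Delta$ with $\langle\zeta_z,v_\Delta\rangle\le-\varepsilon$ at all of them. Let $v$ be affine on each simplex of the barycentric subdivision, with value $v_\Delta$ at the barycenter of $\Delta$. Each $y\in D^i$ lies in the simplex of some chain $\{z\}\subset\Delta_1\subset\cdots$, and then $\langle\zeta_z,v(y)\rangle\le-\varepsilon$. For a sufficiently fine triangulation, (3.1) yields
$$F(x+\alpha(y)+\tau v(y))\le F(x+\alpha(y))+4e-\varepsilon\tau/2,\qquad0\le\tau\le\tau_0 .$$

For small $e$, the homotopy $\alpha+\tau v$ keeps $S^{i-1}$ in $T(x,p,t)\cap U_R$, and $\alpha+\tau_0v$ maps all of $D^i$ into that set. This gives the required extension. ∎

The second theorem is a Morse index bound that involves no derivative of $J$.

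**Theorem 3.2.** *Let $J$ and $c$ be as in Theorem 3.1. For every $\varepsilon>0$ there is a ball $U^*$ such that, for every $\delta>0$, there are an $(\varepsilon,\delta)$-cluster $u_1,\dots,u_n$ in $U^*$, convex weights $\theta_l$, and vectors $\xi,w_1,\dots,w_k\in H$ with $\|\xi\|<\varepsilon$, for which*
$$\sum_l\theta_l\big[J(u_l+h)-J(u_l)\big]\ \ge\ \langle\xi,h\rangle-\sum_{i=1}^k\langle w_i,h\rangle^2-\varepsilon\|h\|^2 \tag{3.2}$$
*for all sufficiently small $h$.*

The number $n$ of points is finite, but no bound on it is asserted.

*Proof.* It suffices to obtain an $(\varepsilon,6\delta)$-cluster and the coefficient $4\varepsilon$ in (3.2). Apply Lemma 2.5 with $\varepsilon/(3\cdot2^k)$. Decrease $\delta<1/3$ so that $|J-c|<\varepsilon$ on $\mathcal A_0+U_{3\delta}$. Take $G=\hat g$ from Lemma 3.1, and apply Lemma 2.6 with all $\mu_i>0$ and $\sum\delta_i<\delta$.

By induction, $\nabla F_i$ is bounded and has a Lipschitz constant $C_i$ that depends only on $G,\varepsilon,\mu_1,\dots,\mu_i$. Each $\delta_l$ is chosen after $\mu_1,\dots,\mu_{l-1}$. We can therefore arrange that
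$$C_{i-1}^2d_i^2/\mu_i<\varepsilon/k,\qquad d_i=2(\delta_{i+1}+\dots+\delta_k),\quad 1\le i\le k. \tag{3.3}$$

Taylor's formula gives, with $\theta\in(0,1)$ depending only on $z,z',\mu$,
$$m_\mu(z+d,z'+d')-m_\mu(z,z')\le\theta d+(1-\theta)d'+\frac{(d-d')^2}{8\mu}.$$
Apply this inequality to $F_k$, then to $F_{k-1}$, and so on. Writing $a_\sigma=x+\sigma\cdot s$, we obtain convex weights $\theta_\sigma$, independent of $h$, such that
$$F_k(x+h)-F_k(x)\le\sum_\sigma\theta_\sigma\big[F_0(a_\sigma+h)-F_0(a_\sigma)\big]+\sum_{i=1}^k\ \sup_{\|y-x\|\le d_i}\frac{(D_i(y+h)-D_i(y))^2}{8\mu_i},$$
where $D_i=F_{i-1}(\cdot+s_i)-F_{i-1}$. For these $y$,
$$|D_i(y+h)-D_i(y)-\langle\nabla D_i(x),h\rangle|\le2C_{i-1}(d_i+\|h\|)\|h\| .$$
Put $w_i=\nabla D_i(x)/(2\sqrt{\mu_i})$. By (3.3), the last sum is at most $\sum\langle w_i,h\rangle^2+\varepsilon\|h\|^2$ for small $h$.

Let $\xi_0=\sum\theta_\sigma\nabla p(a_\sigma)$, so that $\|\xi_0\|<\varepsilon$, and put
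$$Q(h)=\langle\xi_0,h\rangle+\sum_i\langle w_i,h\rangle^2+3\varepsilon\|h\|^2 .$$
Since $x$ is a local minimum of $F_k$ and $\|p\|_Y<\varepsilon$, there is $r>0$ with
$$\sum_\sigma\theta_\sigma\big[\hat g(a_\sigma+h)-\hat g(a_\sigma)\big]+Q(h)\ge\varepsilon\|h\|^2\qquad(\|h\|\le r).$$

Now let $e>0$, and apply Lemma 3.1(3) at each $a_\sigma$. We obtain finitely many points $u_l'$, each within $\delta$ of some $a_\sigma$, and convex weights $\theta_l$ such that $\Psi(h)=\sum\theta_l\tilde J(u_l'+h)+Q(h)$ satisfies
$$\Psi(h)\ge\Psi(0)+\varepsilon\|h\|^2-e\qquad(\|h\|\le r).$$
By Lemma 1.1, for some $q$ with $\|q\|_Y<e$, the function $\Psi+q$ has a minimizer $h^*$ on $\overline U_r$. Necessarily $\varepsilon\|h^*\|^2\le3e$.

The function $Q$ does not depend on $e$. So for small $e<\varepsilon$ we have $\|h^*\|<\min(r,\delta)$, and $\xi=-\nabla Q(h^*)-\nabla q(h^*)$ has norm less than $\varepsilon$. The points $u_l=u_l'+h^*$ lie within $3\delta$ of one point of $\mathcal A_0$, where $\tilde J=J$ nearby. Expanding $Q+q$ at $h^*$ gives (3.2) with coefficient $4\varepsilon$. ∎

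**Remark 3.1.** Suppose $J\in C^2$ and $J''$ is uniformly continuous on bounded sets. Choose $\delta$ so that $J'$ and $J''$ vary by less than $\varepsilon$ on the cluster. Then (3.2) gives $\|J'(u_1)\|<2\varepsilon$, and $J''(u_1)\ge-3\varepsilon$ on a subspace of codimension at most $k$. This is the type of upper index estimate proved in [9] under Hölder assumptions.

## 4 Examples

**Example 4.1** (A mountain pass that is not a peak). Let $J(x,y)=|y-x^2|-x^2/2$ on $\mathbb R^2$. Every path from $(-1,1)$ to $(1,1)$ crosses the axis $x=0$, and the parabola $y=x^2$ is optimal, so $c=0$. The origin is the only critical point. It is a strict local minimum of $J$ along every line through it. Hence it is not a local maximum on any affine subspace of positive dimension, and no peak selection can take this value.

For any $d>0$, however, the average of the two numbers $J(\pm d+h_1,d^2+h_2)$ is at least
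$$-d^2/2+\max(|h_2|,2d|h_1|)-\tfrac32h_1^2 .$$
So $J_s$, with $s=(2d,0)$, has a strong local minimum at $(-d,d^2)$. Here no perturbation is needed.

**Example 4.2** (Sharpness). Let $k\ge1$, and let $\Gamma$ consist of the continuous maps $[-1,1]^k\to\mathbb R^k$ that fix the boundary. By Brouwer's theorem, $c=0$ for both functions below.

First let $J(x)=-|x|^2$, and let $p$ have $C^2$ norm less than $1$. Then $J+p$ is strictly concave. Given at most $k$ points, some $h\ne0$ has nonpositive inner product with the gradients of $J+p$ at all of them. Translation along $h$ lowers every value, so Theorem 2.1 needs at least $k+1$ points. For this $J$ and $\varepsilon<1$, inequality (3.2) also needs $k$ vectors $w_i$.

Next let $J(x)=\min_l\langle v_l,x\rangle$, where $v_0,\dots,v_k$ are the vertices of a regular simplex centered at $0$. The only proximal subgradients are the $v_l$, and no $k$ of them have $0$ in their convex hull. So $k+1$ cannot be lowered in Theorem 3.1.

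**Example 4.3** (The model problem of [23]). Let $\Omega\subset\mathbb R^2$ be a bounded domain, $H=H_0^1(\Omega)$, and
$$J(u)=\tfrac12\|u\|^2-\Psi(u),\qquad \Psi(u)=\int_\Omega\max(u^4,u^6)\,dx .$$
This functional is even and Lipschitz on bounded sets. Let $\Gamma_k$ consist of the odd continuous maps from a large cube in the span of the first $k$ Dirichlet eigenfunctions into $H$ that fix its boundary. The standard Borsuk–Ulam argument [21, Chapter 3], which uses no differentiability, gives minimax values $0<c_k\to\infty$.

Apply Remark 2.1(b) with $\varepsilon\to0$. Each time, choose $\delta<\varepsilon$ so that $\delta$ times the Lipschitz constant of $J$ on $U^*$ is less than $\varepsilon$. Theorem 2.2 gives convex weights $\theta_\sigma$ and $g_\sigma\in\partial\Psi(a_\sigma)$ at the vertices $a_\sigma=x+\sigma\cdot s$, with $\|\sum\theta_\sigma(a_\sigma-g_\sigma)\|<\varepsilon$.

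The functional $\Psi$ is convex and $\Psi(tu)\le t^4\Psi(u)$ for $0\le t\le1$. Hence $\langle g_\sigma,a_\sigma\rangle\ge4\Psi(a_\sigma)$, and
$$\sum\theta_\sigma\|a_\sigma\|^2\le\sum\theta_\sigma\big[4J(a_\sigma)-\langle a_\sigma-g_\sigma,a_\sigma\rangle\big]\le4(c_k+\varepsilon)+\varepsilon\|x\|+\varepsilon .$$
Thus the points $x$ are bounded. The embedding $H\subset L^6(\Omega)$ is compact, so the $g_\sigma$ lie in a compact set, and $x$ converges along a subsequence. By Theorem 2.2 the limit is critical.

Therefore, for every $k$, this problem has a critical point at level $c_k$ that is a limit of strong local minimizers of $2^k$-point maxima $(J+p)_s$, with $s\to0$ and $p\to0$ in any admissible space.
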